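# An Occam's Razor for Every Convex Learning Problem via Weighted Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether convexity alone lets a $D$-dimensional learning problem generalize like a class of $2^{O(D)}$ hypotheses. We first show that empirical risk minimization and its non-parametric bootstrap (NPB) can fail completely in two dimensions. We then show that weighted bootstrapping (WB), which multiplies each loss by an independent exponential weight, answers the question positively. No Lipschitz, smoothness or boundedness assumption is needed. The conditional mutual information of WB is at most $16D$ at every sample size, and its Rényi analogue of any fixed order is $O(D)$. Every bounded statistic chosen after seeing the solution obeys Bernstein's inequality with $\log(1/\delta)$ replaced by $O(D+\log(1/\delta))$. The same holds for adaptive sequences of convex programs of total dimension $D$. As consequences, we obtain an optimal first-order bound on the truncated risk for arbitrary nonnegative convex losses. We also attain the minimax deviation rate of multiclass logistic regression, with no dependence on the comparator's norm, in time polynomial in the problem size and $1/\delta$.

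## 1 Introduction

Occam's razor is the basic tool for relating performance on a sample to performance on a population. Suppose a learner's output can be written in $k$ bits. By the union bound, every bounded statistic selected using that output has a sample mean within $O(\sqrt{(k+\log(1/\delta))/n})$ of its expectation, with probability $1-\delta$. This covers the training loss, and also quantities that were never optimized, such as the classification error of a model trained on a surrogate. However, most learners minimize a sum of convex losses and output $D$ real numbers, and one real number can encode the whole sample. We study the following question. *Does every $D$-dimensional convex learning problem admit a form of empirical risk minimization (ERM) that generalizes as if its output had $O(D)$ bits?*

Three approaches give partial answers. (i) *Covering* arguments use a bounded domain and Lipschitz losses, and typically multiply $D$ by a logarithm; see [9] for a refined analysis. Without the Lipschitz condition, ERM can fail in two dimensions [16]. (ii) *Compression* applies to convex programs with hard constraints, whose solution is determined by $O(D)$ of the constraints. It gives bounds free of logarithms [8, 6], and $O(D)$ conditional mutual information (CMI) [19]. It does not extend to sums of losses, since even least squares has no exact agnostic compression scheme of bounded size [11, 2]. (iii) *Adding noise* works when the noise can be calibrated to a bound on the sensitivity [4, 17]. General convex problems offer no such bound, and differential privacy is impossible even for the median on the real line [7]. Steinke and Zakynthinou [29, 30] introduced CMI and asked whether VC classes can be learned with CMI proportional to their dimension. Our question is the convex counterpart of theirs, with exponential tails required as well. Lower bounds on CMI are known in high dimension [1]. To our knowledge, no upper bound in terms of the dimension alone was known.

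Bootstrapping is a natural candidate, because its randomness adapts to the scale of the problem. Existing analyses concern averages of bounded outputs [28], outputs with a small range [5], or smooth or strongly convex losses [33]. Our starting point is the work of Vaswani et al. [31] on bandits. They showed that NPB can be provably inefficient, whereas the exponential weights of [27, 24] turn the Bernoulli maximum likelihood estimator into an exact posterior sample. The reason is that sums of exponential weights are Gamma variables, so one observation changes a shape parameter by one. We carry this calculus of shape parameters over to arbitrary convex programs.

We first show that ERM and NPB do not answer the question (Section 3). We then prove that WB does (Section 4). The main step is a pointwise inequality showing that the square root of the output density behaves like a compression scheme of size $4D$. It yields a CMI bound of $16D$, a bound for arbitrary rare events, and a Bernstein inequality without logarithmic factors.

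Section 5 gives two applications. One weighted minimization attains the optimal first-order rate for the truncated risk of any nonnegative convex loss. For multiclass logistic regression, we attain the minimax high-probability rate efficiently. Earlier efficient guarantees for arbitrary designs depend on the norm of the comparator [18, 23, 20, 13]. The norm-free bound of [26] is for two classes, holds in expectation, and takes time exponential in the dimension in the worst case.

## 2 Background

Section 2.1 defines the learning framework, and Section 2.2 describes bootstrapping for convex programs.

### 2.1 Learning Framework

We observe independent examples $Z_1,\dots,Z_n$ from an unknown distribution $P$, and write $Pf=\mathbb E f(Z)$. A *convex program* consists of a nonempty closed convex set $\Theta\subseteq\mathbb R^D$ and a loss $\ell(\theta;z)$. The loss is finite and convex in $\theta\in\mathbb R^D$ and measurable in $z$. The risk is $R(\theta)=P\ell(\theta;\cdot)$.

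More generally, a *convex procedure* has stages $j=1,\dots,J$. Stage $j$ has a nonempty closed convex domain $\Theta_j\subseteq\mathbb R^{d_j}$ and a finite loss $\ell_j(\theta_1,\dots,\theta_j;z)$. This loss is continuous in $(\theta_1,\dots,\theta_j)$, convex in $\theta_j$ and measurable in $z$. The dimension of the procedure is $D=\sum_jd_j\ge1$. For example, one may center the features, fit a regression, and then compute a quantile of its residuals, all on the same data.

To define CMI [29], draw a *supersample* $(Z_{i,0},Z_{i,1})_{i\le n}$ from $P^{2n}$ and an independent uniform $U\in\{0,1\}^n$. Run the learner on $(Z_{i,U_i})_{i\le n}$. The CMI is the mutual information, in nats, between the output and $U$ given the supersample.

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $s=D+\log(1/\delta)$.

### 2.2 Bootstrapping for Convex Programs

A bootstrap sample is a minimizer of a randomly reweighted objective. Algorithm 1 draws the weights once and uses them in all stages. It includes one *pseudo-example*, with index $0$ and loss $\lambda\|\theta\|^2$, which makes the minimizer unique.

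> **Algorithm 1: Bootstrapping a convex procedure**
>
> 1. **Input:** examples $Z_1,\dots,Z_n$ and $\lambda>0$.
> 2. Draw weights $w_0,w_1,\dots,w_n$.
> 3. For $j=1,\dots,J$, compute
> $$\tilde\theta_j=\arg\min_{\theta\in\Theta_j}\ w_0\lambda\|\theta\|^2+\sum_{i=1}^nw_i\,\ell_j(\tilde\theta_1,\dots,\tilde\theta_{j-1},\theta;Z_i).$$
> 4. **Output:** $\tilde\theta=(\tilde\theta_1,\dots,\tilde\theta_J)$.

The value of $\lambda$ can be arbitrarily small. For a single program whose weighted minimum is always attained, we also allow $\lambda=0$ and take the minimizer of least norm.

## 3 Non-parametric Bootstrapping

We describe NPB in Section 3.1 and show in Section 3.2 that it can fail to generalize.

### 3.1 Procedure

NPB draws $n$ examples with replacement and lets $w_i$ be the number of times example $i$ is drawn. Ordinary ERM uses $w_i=1$. We take $\lambda=0$ for both. In both cases the weights are nonnegative integers that sum to $n$.

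### 3.2 Failure of Integer Weights

The next result adapts Feldman's two-dimensional example [16]. Its minimizer is unique, so no tie-breaking rule can help.

**Theorem 1.** *For every $n$ and $\epsilon\in(0,1/2)$, there are a distribution and a convex program on the unit disc, with losses in $[0,1]$ on the disc, such that $\min_\theta R(\theta)\le\epsilon$. Both ERM and NPB have $R(\tilde\theta)\ge1-2\epsilon$ with probability one.*

*Proof.* See Appendix A. The direction of the minimizer records the resampled data, and every unseen example penalizes that direction. ∎

For losses in $[0,1]$, the expected generalization gap is at most $\sqrt{2\,\mathrm{CMI}/n}$ [29]. In this example the expected training loss of either procedure is at most $\epsilon+1/e$. Hence both have CMI of order $n$ when $\epsilon$ is small.

## 4 Weighted Bootstrapping

We describe WB in Section 4.1, establish its compression property in Section 4.2, and state the main results in Section 4.3.

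### 4.1 Procedure

WB runs Algorithm 1 with independent weights $w_0,\dots,w_n\sim\mathrm{Exp}(1)$. Each stage is one weighted convex minimization.

The analysis uses *smoothed procedures*. These have four properties:

- There are no constraints.
- Each $\ell_j$ is twice continuously differentiable in $\theta_j$.
- The loss of the pseudo-example in each stage is a twice continuously differentiable, strongly convex function.
- Stage $j$ adds a term $\langle\xi_j,\theta_j\rangle$ to its objective, where $\xi\sim N(0,\sigma^2I_D)$ is independent of everything else and $\sigma>0$.

The output of a smoothed procedure on a finite list of examples $S$ has a Lebesgue density, which we denote by $\rho_S$. Smoothing is only a proof device, and Appendix C.3 removes it.

### 4.2 Relation to Sample Compression

Let $S_q$ be obtained by keeping each element of $S$ independently with probability $q$. A stable compression scheme of size $k$ returns the same output on $S_q$ as on $S$ with probability at least $q^k$. WB satisfies the following analogue.

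**Proposition 1.** *For every smoothed procedure, list $S$, point $\theta\in\mathbb R^D$ and $q\in(0,1]$,*
$$\mathbb E\sqrt{\rho_{S_q}(\theta)}\ \ge\ q^{4D}\sqrt{\rho_S(\theta)}.$$

*Proof.* See Appendix B. The density $\rho_S(\theta)$ is a positive combination of Gamma integrals, and deleting an example lowers one shape parameter. The resulting ratios define nonnegative "leverage scores" whose sum is at most $D$ (Lemma 1). This controls a single deletion (Lemma 2), and integrating over $q$ gives the claim. ∎

Since the inequality holds at each $\theta$, we can reweight the data in a way that depends on $\theta$. Since it concerns the square root of the density, we can bound the effect of this reweighting by operator norms on $L^2$, which tensorize. These two features produce the exponential tails below.

### 4.3 Occam Bounds

The following theorems hold for WB on every convex procedure of dimension $D$, without smoothing.

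**Theorem 2.** *Fix any supersample. Let $\rho_U$ be the density of $\tilde\theta$ given $U$, with respect to a common dominating measure $\mu$. For every $\alpha>1$,*
$$\int\big(\mathbb E_U\,\rho_U^\alpha\big)^{1/\alpha}d\mu\ \le\ (2\alpha-1)^{8D}.\tag{1}$$
*In particular:*

*(a) The CMI of WB is at most $16D$.*

*(b) If measurably indexed sets $E_\theta\subseteq\{0,1\}^n$ satisfy $\Pr(U\in E_\theta)\le\delta$ for every $\theta$, then $\Pr(U\in E_{\tilde\theta})\le(2\alpha-1)^{8D}\delta^{1-1/\alpha}$.*

*Proof.* See Appendix C.1, which combines Proposition 1 with hypercontractivity on the cube. ∎

Learning guarantees also require control of the weighted averages that WB minimizes.

**Theorem 3.** *Let $f_\theta(z)$ be jointly measurable. Let $v_i=1$ for all $i$, or $v_i=w_i$ for all $i$. If $|f|\le1/8$, then*
$$\mathbb E\exp\Big(\sum_{i=1}^nv_if_{\tilde\theta}(Z_i)-nPf_{\tilde\theta}-8nPf_{\tilde\theta}^2\Big)\le e^{CD}.\tag{2}$$
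*If $|f|\le1$, then with probability at least $1-\delta$,*
$$\Big|\frac1n\sum_{i=1}^nv_if_{\tilde\theta}(Z_i)-Pf_{\tilde\theta}\Big|\le C\Big(\sqrt{\frac{s\,Pf_{\tilde\theta}^2}{n}}+\frac sn\Big).\tag{3}$$

*Proof.* See Appendix C.2. We represent each weight by a geometric number of copies of its example, and apply Proposition 1 to the copies. ∎

Inequality (3) is what Bernstein's inequality gives for a class of $2^{O(D)}$ functions. Here the family $\{f_\theta\}$ may have infinite VC dimension, be discontinuous in $\theta$, and be unrelated to the losses.

The order $D$ is optimal. Take $\Theta=[0,1]^D$ and $\ell(\theta;(j,y))=|\theta_j-y|$, which is randomized classification on $D$ points. For $n\ge D\ge2$, every learner has expected risk at least $cD/n$ on some realizable distribution [12, Chapter 14]. A learner with zero training loss has expected risk at most $3\,\mathrm{CMI}/n$ [29]. So every learner that fits realizable data has CMI at least $cD$ on some distribution.

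## 5 Applications

We treat general convex losses in Section 5.1 and probabilistic prediction in Section 5.2.

### 5.1 Arbitrary Convex Losses

An unbounded loss can be huge on examples too rare to be observed. We therefore evaluate the learner by the truncated risk $\bar R(\theta)=P\min\{\ell(\theta;\cdot),1\}$. It equals $R(\theta)$ for losses in $[0,1]$.

**Theorem 4.** *Consider a convex program with $\ell\ge0$. Let $\theta^*\in\Theta$ satisfy $\lambda\|\theta^*\|^2\le1$, and put $R^*=R(\theta^*)$. Then WB satisfies*
$$\mathbb E\bar R(\tilde\theta)\le R^*+C\big(\sqrt{R^*D/n}+D/n\big).$$
*If also $\ell(\theta^*;Z)\le1$ almost surely, then with probability at least $1-\delta$,*
$$\bar R(\tilde\theta)\le R^*+C\big(\sqrt{R^*s/n}+s/n\big).$$

*Proof.* See Appendix D, which applies (2) to the truncated loss. ∎

The classification lower bounds in [12, Chapter 14] show that the rate in expectation is optimal. On the program of Theorem 1, exponential weights reduce the risk from nearly one to $O(\epsilon+1/n)$ in expectation. For the hinge loss we may take $\lambda=0$. The theorem then bounds the classification error by the best hinge risk over all of $\mathbb R^D$, plus a remainder with no logarithm and no dependence on the features.

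### 5.2 Multiclass Logistic Regression

Let $p_\theta(y\mid x)$ be a model on $K\ge2$ labels whose log-loss $-\log p_\theta(y\mid x)$ is finite and convex in $\theta\in\mathbb R^D$. For any predictor $p$, let $R(p)=-\mathbb E\log p(Y\mid X)$. The model need not be well specified.

The main example is logistic regression, where $p_\theta(k\mid x)\propto e^{\langle\theta_k,x\rangle}$ for $k=0,\dots,K-1$. Here $\theta_0=0$, $x\in\mathbb R^d$ and $D=d(K-1)$.

**Theorem 5.** *Let $B\ge2$, $\delta\le1/e$ and $n\ge Cs$. There is an estimator $\hat p$, built from $\delta^{-O(1)}$ WB samples, such that for every $P$, with probability at least $1-\delta$,*
$$R(\hat p)-\inf_{\|\theta\|\le B}R(p_\theta)\le C\,\frac sn\log\frac{nK}{s}.$$
*For logistic regression with $\|x\|\le1$, it runs in expected time $\mathrm{poly}(n,1/\delta,\log B)$. If moreover $d\ge3$ and $B\ge n^{10}$, then for every estimator there is a $P$ under which its excess risk is at least $c\frac sn\log\frac{nK}s$ with probability at least $\delta$.*

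*Proof.* See Appendix E. We run WB on unions of blocks from two independent parts of the data. Theorem 3 bounds the excess risk of a fit in terms of its disagreement with a fit from the other part. Averaging the two predictions cancels this term, as in Audibert's use of two-element mixtures [3]. A third part of the data aggregates the averages. ∎

The radius $B$ affects only the running time, so it may be exponentially large. By comparison, the risk bounds of [18, 20] contain a term of order $D\log(B)/n$, and that of [23] contains $B^2/n$.

## 6 Discussion

Exponential weights give every $D$-dimensional convex procedure the generalization guarantees of an $O(D)$-bit output, whereas resampling with replacement does not. Several questions remain. What is the best constant in the CMI bound? Can the rate of Theorem 5 be attained in time polynomial in $\log(1/\delta)$? Does a version of Proposition 1 hold for non-convex losses with few local minima? Our argument relies on convexity, and it does not address the conjectures of [30] on VC classes.

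## A Proof for Theorem 1

Let $Z$ be uniform on $\{1,\dots,N\}$, where $N=\lceil n/\epsilon\rceil$, and put $v_z=(1,(n+1)^{-z})$. For a vector $m$ of $N$ nonnegative integers with sum $n$, let $u(m)$ be the unit vector in the direction of $\sum_zm_zv_z$.

The slope of $u(m)$ is $\frac1n\sum_zm_z(n+1)^{-z}$. This determines $m$, by uniqueness of finite expansions in base $n+1$. Hence there is $\tau\in(0,1)$ with $\langle u(m),u(m')\rangle\le1-\tau$ for all $m\ne m'$. Define
$$\ell(\theta;z)=\frac\epsilon4\big(2-\langle v_z,\theta\rangle\big)+\frac{1-\epsilon}{\tau}\max_{m':\,m'_z=0}\big(\langle u(m'),\theta\rangle-1+\tau\big)_+ .$$
This loss is convex, lies in $[0,1]$ on the disc, and has $R(0)=\epsilon/2$.

Let $m_z$ be the total weight of the examples equal to $z$. The weighted sum of the linear terms is uniquely minimized over the disc at $u(m)$. The second term vanishes at $u(m)$ whenever $m_z>0$. Thus $\tilde\theta=u(m)$.

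Every $z$ with $m_z=0$ has loss at least $1-\epsilon$ at this point. Such $z$ have total probability at least $1-\epsilon$, so $R(\tilde\theta)\ge(1-\epsilon)^2\ge1-2\epsilon$. ∎

## B Proof for Proposition 1

Let $\phi$ be the density of $N(0,\sigma^2I_D)$, and fix vectors $g_0,\dots,g_m\in\mathbb R^D$. For a vector $\kappa$ of nonnegative integers, define
$$F_\kappa(x)=\mathbb E\,\phi\Big(x-\sum_{i=0}^mG_ig_i\Big).$$
Here the $G_i\sim\mathrm{Gamma}(\kappa_i,1)$ are independent, with $G_i=0$ if $\kappa_i=0$. The function $F_\kappa$ is positive and smooth. It is log-concave by Prékopa's theorem, which states that marginals of log-concave functions are log-concave.

**Lemma 1 (Leverage scores).** *Suppose all $\kappa_i\ge1$. Let $a_i=F_{\kappa+e_i}/F_\kappa$ and $r_i=F_{\kappa-e_i}/F_\kappa$. At $x=0$,*
$$\text{(i)}\ \ a_ir_i\le1,\qquad\text{(ii)}\ \ \sum_i\kappa_i(1-a_ir_i)\le D,\qquad\text{(iii)}\ \ \sum_i\kappa_ia_i\le\sum_i\kappa_i .$$

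*Proof.* (i) The function $h(u)=e^{-u}F_{\kappa-e_i}(x-ug_i)$ is log-concave on $[0,\infty)$. It satisfies
$$h(0)=F_{\kappa-e_i}(x),\qquad\int_0^\infty h(u)\,du=F_\kappa(x),\qquad\int_0^\infty uh(u)\,du=F_{\kappa+e_i}(x).$$
Log-concavity gives $h(0)h(u+u')\le h(u)h(u')$. Integrating over $u,u'\ge0$ proves (i).

(ii) Integration by parts in the middle formula gives $\langle g_i,\nabla F_\kappa\rangle=F_{\kappa-e_i}-F_\kappa$. This is a Gamma version of the recurrences for simplex splines [22]. Applying it to $\kappa$ and $\kappa+e_i$ yields
$$\langle g_i,\nabla a_i\rangle=(1-a_i)-a_i(r_i-1)=1-a_ir_i .$$
Multiplying a Gamma density by its argument raises the shape by one:
$$\mathbb E\Big[G_i\,\phi\Big(x-\sum_kG_kg_k\Big)\Big]=\kappa_iF_{\kappa+e_i}(x).\tag{4}$$
Combining (4) with $\sigma^2\nabla\phi(y)=-y\phi(y)$ gives
$$\sum_i\kappa_ia_i(x)g_i=x+\sigma^2\nabla\log F_\kappa(x).$$
Take the divergence of both sides. Since $F_\kappa$ is log-concave,
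$$\sum_i\kappa_i(1-a_ir_i)=D+\sigma^2\Delta\log F_\kappa\le D.$$

(iii) The total $W=\sum_iG_i$ is independent of $G/W$. Given $G/W$, the value $\phi(-\sum_iG_ig_i)$ is nonincreasing in $W$. It therefore has nonpositive covariance with $W$. Summing (4) at $x=0$ gives $\sum_i\kappa_iF_{\kappa+e_i}(0)\le\mathbb E[W]F_\kappa(0)$, which is (iii). ∎

We next apply Lemma 1 to the output density.

**Lemma 2 (Deleting one example).** *For a smoothed procedure, a list $S$ of $m$ examples, and every $\theta$,*
$$\sum_{i=1}^m\sqrt{\rho_{S\setminus i}(\theta)}\ge(m-4D)\sqrt{\rho_S(\theta)}.$$

*Proof.* Fix $\theta$. For $i=0,\dots,m$, let $g_i\in\mathbb R^D$ stack the gradients $\nabla_{\theta_j}\ell_j$ of example $i$ at $\theta$. Let $H_i\succeq0$ be block diagonal, with the corresponding Hessians $\nabla^2_{\theta_j}\ell_j$ as blocks. Index $0$ refers to the pseudo-example.

Condition on $w$ and on the outputs of the stages before $j$. By strong convexity, the gradient of the weighted loss in stage $j$ is a diffeomorphism of $\mathbb R^{d_j}$. It maps $\tilde\theta_j$ to $-\xi_j$. We change variables stage by stage, as in objective perturbation [10], and obtain
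$$\rho_S(\theta)=\mathbb E_w\Big[\phi\Big(-\sum_iw_ig_i\Big)\det\Big(\sum_iw_iH_i\Big)\Big].$$

Write each $H_i$ as a sum of rank-one positive semidefinite matrices. The Cauchy–Binet formula gives $\det(\sum_iw_iH_i)=\sum_{|\beta|=D}c_\beta w^\beta$ with all $c_\beta\ge0$. Put $b_\beta=c_\beta\prod_i\beta_i!$. Deleting example $i$ amounts to setting $w_i=0$, so
$$\rho_S(\theta)=\sum_\beta b_\beta F_{\mathbf 1+\beta}(0),\qquad\rho_{S\setminus i}(\theta)=\sum_{\beta:\,\beta_i=0}b_\beta F_{\mathbf 1+\beta-e_i}(0).$$

Fix $\beta$ and apply Lemma 1 with $\kappa=\mathbf 1+\beta$, for which $\sum_i\kappa_i=m+1+D$. The set $I_\beta=\{i\ge1:\beta_i=0\}$ has at least $m-D$ elements. By the AM–GM inequality and (i),
$$a_i+2\sqrt{r_i}\ge3(a_ir_i)^{1/3}\ge3a_ir_i.$$
Sum over $I_\beta$. All terms in (ii) and (iii) are nonnegative, so
$$2\sum_{i\in I_\beta}\sqrt{r_i}\ge3(m-2D)-(m+1+D)\ge2(m-4D).$$

Finally, the Cauchy–Schwarz inequality gives
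$$\sqrt{\rho_S(\theta)\rho_{S\setminus i}(\theta)}\ge\sum_{\beta:\,\beta_i=0}b_\beta F_{\mathbf 1+\beta}(0)\sqrt{r_i(\beta)}.$$
The sum of the right side over $i\ge1$ is at least $(m-4D)\rho_S(\theta)$. Dividing by $\sqrt{\rho_S(\theta)}>0$ proves the lemma. ∎

*Proof of Proposition 1.* Write $\psi(S)=\sqrt{\rho_S(\theta)}$ and $A(q)=\mathbb E\psi(S_q)$. Differentiating this polynomial and applying Lemma 2 to $S_q$ gives
$$qA'(q)=\mathbb E\sum_{i\in S_q}\big(\psi(S_q)-\psi(S_q\setminus i)\big)\le4D\,A(q).$$
Thus $q^{-4D}A(q)$ is nonincreasing, and $A(1)\le q^{-4D}A(q)$. ∎

## C Proofs for Theorems 2 and 3

We prove (1) and (2) for smoothed procedures, and then pass to the limit. We use a standard consequence of Minkowski's integral inequality. If $p\ge2$ and a kernel operator $T$ has norm at most $M$ from $L^2(\nu)$ to $L^p(\pi)$, then $T^{\otimes n}$ has norm at most $M^n$ between the product spaces.

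### C.1 Proof for Theorem 2

Let $q=1/(2\alpha-1)$. Let $\nu$ give mass $1-q$ to a symbol $\varnothing$, meaning "deleted", and mass $q/2$ to each of $0$ and $1$. For $\psi:\{\varnothing,0,1\}\to\mathbb R$, define $T\psi(u)=(1-q)\psi(\varnothing)+q\psi(u)$.

Write $\psi(0)=a+b$ and $\psi(1)=a-b$. Bonami's two-point inequality [25, Chapter 9] states that $\|x+y\varepsilon\|_p^2\le x^2+(p-1)y^2$ for $p\ge2$ and a uniform sign $\varepsilon$. Hence
$$\|T\psi\|_{2\alpha}^2\le\big((1-q)\psi(\varnothing)+qa\big)^2+qb^2\le\mathbb E_\nu\psi^2.$$

Now fix $\theta$. For $y\in\{\varnothing,0,1\}^n$, let $\psi(y)$ be the square root of the output density at $\theta$ on the examples selected by $y$. Proposition 1 says that $\psi\le q^{-4D}T^{\otimes n}\psi$ on $\{0,1\}^n$. Tensorization gives
$$\big(\mathbb E_U\rho_U(\theta)^\alpha\big)^{1/\alpha}\le q^{-8D}\,\mathbb E_{\nu^n}\psi^2.$$
As a function of $\theta$, the last expectation is a probability density. Integrating proves (1).

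Part (b) follows from (1) by Hölder's inequality in $U$, as in [14]. For part (a), mutual information is at most Sibson's information of any order $\alpha>1$ [32]. The latter equals $\frac\alpha{\alpha-1}$ times the logarithm of the left side of (1). Therefore
$$\mathrm{CMI}\le8D\,\frac{\alpha\log(2\alpha-1)}{\alpha-1},$$
and the right side tends to $16D$ as $\alpha\downarrow1$.

### C.2 Proof for Theorem 3

Let $\gamma$ be independent of $Z\sim P$, with $\Pr(\gamma=k)=2^{-k}$ for $k\ge1$. A pair $(z,k)$ stands for $k$ copies of $z$, and we identify all pairs $(z,0)$ with $\varnothing$.

Let $b_k$ be the $\mathrm{Binomial}(k,q)$ mass function, and define $T\psi(z,k)=\sum_jb_k(j)\psi(z,j)$. Let $\nu$ be the law of what remains of $(Z,\gamma)$ when each copy is kept with probability $q$.

**Lemma 3 (Reweighting one example).** *There is an absolute constant $q\in(0,1)$ with the following property. If $0\le h(z,k)\le2e^{k/8}$ and $\mathbb Eh(Z,\gamma)=1$, then for all $\psi\in L^2(\nu)$,*
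$$\mathbb E\big[h\,(T\psi)^2\big]\le\mathbb E[h^2]\;\mathbb E_\nu\psi^2.$$

*Proof.* Let $\nu_j$ be the probability that $j$ copies remain. Then $\nu_j\ge(q/2)^j$ for $j\ge1$, and $\sum_{j\ge1}\nu_j\le q\,\mathbb E\gamma=2q$.

Put $\bar\psi=\mathbb E_\nu\psi=\mathbb ET\psi$ and $V=\mathbb E_\nu(\psi-\psi(\varnothing))^2$. By Cauchy–Schwarz, $(\bar\psi-\psi(\varnothing))^2\le2qV$. For $q\le1/4$, it follows that $\mathrm{Var}_\nu\psi\ge V/2$.

A second use of Cauchy–Schwarz gives $\mathbb E_Z(T\psi(Z,k)-\psi(\varnothing))^2\le\chi_kV$, where
$$\chi_k=\sum_{j\ge1}\frac{b_k(j)^2}{\nu_j}\le\sum_{j\ge1}\binom kj^2(2q)^j\le\big((1+\sqrt{2q})^k-1\big)^2.$$
Let $Y=T\psi-\bar\psi$. Then
$$\mathbb E[e^{\gamma/8}Y^2]\le2V\,\mathbb E\big[e^{\gamma/8}(\chi_\gamma+2q)\big].$$
Since $e^{1/8}<2$, the last expectation tends to zero as $q\to0$, by dominated convergence. We can thus fix an absolute $q$ for which $\mathbb E[e^{\gamma/8}Y^2]\le\frac13\mathrm{Var}_\nu\psi$ for every $\psi$. Using $\mathbb EY=0$,
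$$\begin{aligned}\mathbb E[h(T\psi)^2]&=\bar\psi^2+2\bar\psi\,\mathbb E[(h-1)Y]+\mathbb E[hY^2]\\&\le\bar\psi^2+\bar\psi^2\,\mathrm{Var}(h)+\mathbb E[(1+h)Y^2]\\&\le\bar\psi^2\,\mathbb Eh^2+\mathrm{Var}_\nu\psi.\end{aligned}$$
The lemma follows because $\mathbb Eh^2\ge1$. ∎

**From weights to copies.** Given the data, weights and output, draw independent $N_i\sim\mathrm{Poisson}(w_i)$ for $i\ge1$, and set $\gamma_i=N_i+1$. The pairs $(Z_i,\gamma_i)$ are independent copies of $(Z,\gamma)$. Given these pairs, the $w_i$ are independent, and $2w_i\sim\mathrm{Gamma}(\gamma_i,1)$. So $\tilde\theta$ is conditionally distributed as the output of WB, with halved data losses, on a list containing $\gamma_i$ copies of each $Z_i$.

Let $\psi_\theta$ be the square root of the output density of this halved procedure, as a function of the $n$ pairs. Proposition 1 gives $\psi_\theta\le q^{-4D}T^{\otimes n}\psi_\theta$.

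Let $h_\theta$ be a measurable family satisfying the conditions of Lemma 3, and let $\zeta_\theta=\mathbb Eh_\theta(Z,\gamma)^2$. Tensorizing the lemma at each $\theta$ gives
$$\mathbb E\prod_{i=1}^n\frac{h_{\tilde\theta}(Z_i,\gamma_i)}{\zeta_{\tilde\theta}}=\int\zeta_\theta^{-n}\,\mathbb E\Big[\psi_\theta^2\prod_ih_\theta(Z_i,\gamma_i)\Big]d\theta\le q^{-8D}\int\mathbb E_{\nu^n}\psi_\theta^2\,d\theta=q^{-8D}.\tag{5}$$

**Choice of $h_\theta$.** Suppress $\theta$ from the notation. Let $H=(1+f(Z))^{\gamma-1}$ in the weighted case and $H=e^{f(Z)}$ in the unweighted case. Put $M_1=\mathbb EH$, $M_2=\mathbb EH^2$ and $h=H/M_1$.

Averaging $H$ over the Poisson variable gives $e^{vf(Z)}$. By Jensen's inequality, $M_1\ge e^{Pf}\ge1/2$. Also $H\le e^{\gamma/8}$, so $h$ satisfies the conditions of Lemma 3.

The second moment $M_2$ equals $P(1-2f-f^2)^{-1}$ in the weighted case and $Pe^{2f}$ in the unweighted case. For $|f|\le1/8$, both are at most $1+2Pf+8Pf^2$. Hence
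$$\frac h\zeta=H\,\frac{M_1}{M_2}\ge H\exp(-Pf-8Pf^2).$$
Substituting in (5) and averaging over the Poisson variables proves (2).

To deduce (3), apply (2) to $\pm\eta_\theta f_\theta$, where $\eta_\theta=\min\{1/8,\sqrt{s/(nPf_\theta^2)}\}$. By Markov's inequality, with probability at least $1-\delta$,
$$\Big|\sum_iv_if_{\tilde\theta}(Z_i)-nPf_{\tilde\theta}\Big|\le8\eta_{\tilde\theta}\,nPf^2_{\tilde\theta}+\frac{Cs}{\eta_{\tilde\theta}}.$$
This gives (3).

### C.3 Removing the Smoothing

Consider a convex procedure with $\lambda>0$. Define its $k$-th smoothed approximation as follows:

- Drop the constraints, and add $k\,\mathrm{dist}(\theta_j,\Theta_j)^2$ to the loss of the pseudo-example.
- Convolve this penalty and each data loss, in $\theta_j$, with a smooth symmetric probability kernel supported in the ball of radius $1/k$.
- Set $\xi=\xi'/k$ for a fixed standard Gaussian vector $\xi'$.

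Use the same weights for all $k$. We claim that the outputs $\tilde\theta^{(k)}$ converge to $\tilde\theta$ almost surely.

Suppose the stages before $j$ converge. Apart from the penalty, the objectives in stage $j$ converge locally uniformly and are uniformly strongly convex. The smoothed penalty is at least $k\,\mathrm{dist}(\cdot,\Theta_j)^2$ everywhere and at most $1/k$ on $\Theta_j$. The minimizers are therefore bounded. Each cluster point lies in $\Theta_j$ and minimizes the limiting objective there, so it equals $\tilde\theta_j$. The claim follows by induction.

By duality for vector measures, the left side of (1) is the supremum of $\mathbb Eh(\tilde\theta,U)$ over continuous $h$ with $\|h(\theta,\cdot)\|_{\alpha/(\alpha-1)}\le1$ for every $\theta$. Such functions are bounded, so (1) passes to the limit.

If $f$ is continuous in $\theta$, then (2) passes to the limit by Fatou's lemma. For general $f$, let $Z'\sim P$ be independent of everything else, and let $\Lambda$ be the sum of the laws of $(\tilde\theta,Z_1)$ and $(\tilde\theta,Z')$. Approximate $f$ in $L^1(\Lambda)$ by functions that are continuous in $\theta$ and bounded by $1/8$. The exponent in (2) then converges in probability, and Fatou's lemma applies again.

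Finally, consider a single program whose minimum is attained. As $\lambda\downarrow0$, the output converges to the minimizer of least norm. The same limiting arguments therefore cover $\lambda=0$. ∎

## D Proof for Theorem 4

Let $\bar\ell=\min\{\ell,1\}$ and $\ell^*=\ell(\theta^*;\cdot)$. Optimality of $\tilde\theta$ gives
$$\sum_{i=1}^nw_i\bar\ell(\tilde\theta;Z_i)\le w_0+\sum_{i=1}^nw_i\ell^*(Z_i).$$
Apply (2) to $f=-\eta\bar\ell$ with $\eta\le1/16$, and use $\bar\ell^2\le\bar\ell$. This yields
$$\mathbb E\exp\Big(\eta(1-8\eta)\,n\bar R(\tilde\theta)-\eta w_0-\eta\sum_{i=1}^nw_i\ell^*(Z_i)\Big)\le e^{CD}.\tag{6}$$
By Jensen's inequality, $\mathbb E\bar R(\tilde\theta)\le(1+16\eta)R^*+CD/(\eta n)$. Taking $\eta=\min\{1/16,\sqrt{D/(nR^*)}\}$ proves the first claim.

If $\ell^*\le1$, then
$$\mathbb E\exp\Big(\eta\sum_{i=1}^nw_i\ell^*(Z_i)\Big)=\Big(P\frac1{1-\eta\ell^*}\Big)^n\le\exp\Big(\frac{\eta nR^*}{1-\eta}\Big).$$
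Apply Markov's inequality to this bound and to (6), each at level $\delta/3$. Also, $w_0\le\log(3/\delta)$ with probability $1-\delta/3$. On the intersection of these events,
$$\bar R(\tilde\theta)\le(1+C\eta)R^*+\frac{Cs}{\eta n}.$$
Taking $\eta=\min\{1/16,\sqrt{s/(nR^*)}\}$ proves the second claim. ∎

## E Proof for Theorem 5

Let $t=\log(1/\delta)$, $\epsilon=s/n\le1/2$ and $L=\log(K/\epsilon)\ge1$.

### E.1 Upper Bound

We use three published results.

- **Feige's inequality [15].** If $Y_i\ge0$ are independent with $\mathbb EY_i\le1$, then $\Pr(\sum Y_i<\sum\mathbb EY_i+1)\ge1/13$.
- **Grünbaum's inequality [21].** A log-concave real random variable is at least its mean with probability at least $1/e$.
- **Aggregation [20, Theorem 1 and Proposition 1].** Suppose $N$ predictors have log-loss in $[0,L]$, with $L\ge1$. From $m$ independent examples, an exponential-weights procedure finds a convex combination of them in time polynomial in $N$ and $m$. With probability $1-\delta$, its risk exceeds that of the best predictor by at most $(2\log N+8L\log(1/\delta))/m$.

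**The estimator.** Let $k=\lceil t\rceil$, and let $r$ be a sufficiently large absolute integer. Split the data into three parts of size $\lfloor n/3\rfloor$.

1. In each of the first two parts, form $rk$ disjoint blocks of size $m=\lfloor n/(3rk)\rfloor$. Draw an exponential weight for each example, and one pseudo-example weight for each part.
2. Using these weights and $\lambda=B^{-2}$, compute a WB sample on every union of $k$ blocks within a part. Each part yields $M=\binom{rk}k\le(er)^k=\delta^{-O(1)}$ *fits*. Each fit uses $n'=km\ge cn$ examples.
3. Put $\bar p_\theta=(1-\epsilon)p_\theta+\epsilon/K$. On the third part, aggregate the $M^2$ predictors $(\bar p_\theta+\bar p_{\theta'})/2$, where $\theta$ and $\theta'$ are fits from different parts.

Since $\log M=O(t)$, it suffices to show that, with probability $1-3\delta/4$, one of these midpoints has excess risk at most $CsL/n$.

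**The gain from averaging.** Let $\ell_\theta$ and $\bar\ell_\theta$ be the log-losses of $p_\theta$ and $\bar p_\theta$. Then $0\le\bar\ell_\theta\le L$ and $\bar\ell_\theta\le\ell_\theta+2\epsilon$. Write $V(\theta,\theta')=P(\bar\ell_\theta-\bar\ell_{\theta'})^2$.

If two losses differ by $u$, the loss of the midpoint is their average minus $\log\cosh(u/2)$. From $\tanh x\ge x/(1+x)$ for $x\ge0$, we get $\log\cosh(u/2)\ge u^2/(12L)$ whenever $|u|\le L$. Thus
$$R\Big(\frac{\bar p_\theta+\bar p_{\theta'}}2\Big)\le\frac{P\bar\ell_\theta+P\bar\ell_{\theta'}}2-\frac{V(\theta,\theta')}{12L}.\tag{7}$$

Fix $\theta^*$ with $\|\theta^*\|\le B$ whose risk is within $1/n$ of the infimum. Put $\ell^\circ=\ell_{\theta^*}+2\epsilon$ and $R^\circ=P\ell^\circ$. We may assume $R^\circ\le L$, since every midpoint has risk at most $L$.

**Good blocks.** Condition on a fit $\theta'$ from one part, and put $X=\bar\ell_{\theta'}-\ell^\circ$. Call a block of the other part *good* if
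$$\sum_{i\in\text{block}}w_iX(Z_i)\ge m\,PX-2L.$$
The variables $(L-X(Z_i))/(2L)$ are nonnegative and have mean at most one. By Feige's inequality, $\sum X(Z_i)\ge m\,PX-2L$ with probability at least $1/13$. Given the examples, $\sum w_iX(Z_i)$ is log-concave with mean $\sum X(Z_i)$. By Grünbaum's inequality, each block is therefore good with probability at least $1/36$, independently of the others.

For $r\ge72$, Chernoff's bound shows that fewer than $k$ blocks are good with probability at most $e^{-rk/288}$. Choose $r$ so that $2(er)^ke^{-rk/288}\le e^{-k}/4$ for all $k\ge1$. Then, with probability at least $1-\delta/4$, every fit has at least $k$ good blocks in the other part.

**Generalization.** For fits $\theta$ and $\theta'$ from different parts, condition on $\theta'$ and apply (2) to $f_\theta=(\bar\ell_{\theta'}-\bar\ell_\theta)/(96L)$. Take a union bound over the $2M^2$ ordered pairs. With probability at least $1-\delta/4$, every pair satisfies
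$$P(\bar\ell_\theta-\bar\ell_{\theta'})\le\frac1{n'}\sum_iw_i(\bar\ell_\theta-\bar\ell_{\theta'})(Z_i)+\frac{V(\theta,\theta')}{12L}+\frac{CsL}n.\tag{8}$$
The sum runs over the examples used by $\theta$. Also, both pseudo-example weights are at most $\log(8/\delta)$ with probability at least $1-\delta/4$.

**Finding a good midpoint.** Assume these three events hold. For each fit $\theta'$, choose a fit $\theta$ from the other part that uses only blocks good for $\theta'$. Its optimality gives $\sum_iw_i\bar\ell_\theta(Z_i)\le w_0+\sum_iw_i\ell^\circ(Z_i)$. Since its blocks are good,
$$\sum_iw_i(\bar\ell_\theta-\bar\ell_{\theta'})(Z_i)\le w_0+n'(R^\circ-P\bar\ell_{\theta'})+2Lk.$$
Substituting in (8) yields
$$P\bar\ell_\theta\le R^\circ+\frac{V(\theta,\theta')}{12L}+\frac{CsL}n.\tag{9}$$

The map $\theta'\mapsto\theta$ acts on a finite set of fits, so it has a cycle. Sum (7) and (9) over the edges of this cycle. The terms involving $V$ cancel, and so some edge has a midpoint with risk at most $R^\circ+CsL/n$. This proves the upper bound.

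**Running time.** For logistic regression with $\|x\|\le1$, moving each fit by $1/n$ changes all the losses by $O(1/n)$. Each objective is $2w_0B^{-2}$-strongly convex. The ellipsoid method therefore reaches this accuracy in time polynomial in $n$, $\log B$ and $\max_i|\log w_i|$. The expectation of this time is $\mathrm{poly}(n,\log B)$.

### E.2 Lower Bound

**Construction.** Let $G=\lfloor d/3\rfloor$ and $Q=n^4$. For $b\in\{1,\dots,G\}$ and $u\in\{1,\dots,Q\}$, let $x(b,u)$ equal $(1,u/Q,u^2/Q^2)/\sqrt3$ in the $b$-th triple of coordinates, and zero elsewhere.

We choose $P$ at random. It is a mixture of a *background*, which is uniform on these points with label $0$, and some *atoms* with nonzero labels.

- If $t\le D$, there is an atom of mass $1/(8n)$ for each $b$ and each label $y\ge1$. It has label $y$ and lies at $x(b,u_{by})$, where the $u_{by}$ are independent and uniform.
- If $t>D$, there is a single atom of mass $t/(4n)$. Its location and its label $y\ge1$ are independent and uniform.

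In both cases the background has mass at least $1/2$. In the first case the atoms have distinct locations with probability at least $1-n^{-2}$.

Suppose the locations are distinct, and let $\tau=4\log n$. In triple $b$, give label $y\ge1$ the score $\tau(1-2(u-u_{by})^2)$ if it has an atom at $u_{by}$, and the score $-\tau$ otherwise. These scores are linear in $x(b,u)$, with parameter norm at most $n^{10}$. Background examples at the locations of atoms have mass at most $n^{-3}$ and loss at most $\tau+1$. All other examples have loss at most $Ke^{-\tau}\le n^{-3}$. The optimal risk is thus at most $n^{-2}$, and it suffices to show that $R(\hat p)\ge csL/n$.

**Two alternatives for the estimator.** Let $A$ be the average of $1-\hat p(0\mid x)$ over the background, and let $A_0=sL/n=KLe^{-L}$. If $A\ge A_0$, then $R(\hat p)\ge A_0/2$, as required. We may therefore concentrate on outcomes with $A<A_0$.

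Call an atom *missed* if $\hat p$ gives its label probability at most $16A_0/(K-1)$. This threshold is at most $32Le^{-L}\le e^{-L/2}$, because $n\ge Cs$. A missed atom thus has loss at least $L/2$. Given the sample and the estimator's randomness, the random parameters of unseen atoms remain uniform.

**The case $t\le D$.** There are $a=G(K-1)\ge D/5$ atoms, and the expected number seen is at most $a/8$. With probability at least $3/4$, at least $a/2$ of them are unseen.

Sum the probabilities that $\hat p$ assigns to the labels of the unseen atoms. The conditional expectation of this sum is at most $GA<GA_0$. With conditional probability at least $3/4$ the sum is at most $4GA_0$, and then at most $a/4$ unseen atoms are not missed. On these events at least $a/4$ atoms are missed, so
$$R(\hat p)\ge\frac{aL}{64n}\ge\frac{csL}n.$$
The desired excess risk therefore occurs with probability at least $9/16-n^{-2}\ge\delta$.

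**The case $t>D$.** The atom is unseen with probability at least $e^{-t/2}$. Given such a sample, the expected probability assigned to its label is $A/(K-1)$. It is therefore missed with conditional probability at least $15/16$, and then
$$R(\hat p)\ge\frac{tL}{8n}\ge\frac{csL}n.$$
The desired excess risk occurs with probability at least $\frac{15}{16}e^{-t/2}\ge\delta$.

In both cases, averaging over the random choice of $P$ gives a fixed distribution with the claimed property. ∎
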